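# A TIGHT CAPACITY THRESHOLD FOR OPTIMAL REVENUE IN THE KNAPSACK MAXIMUM BUDGET ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract** In the knapsack maximum budget allocation problem, an item can be shared by agents whose lengths fit into its capacity, and each agent pays the sum of its bids up to its budget. We determine by what factor a polynomial-time algorithm must exceed the capacities in order to collect the whole optimal feasible revenue. Unless P = NP, this factor is exactly 3. More precisely, it is $2+\lambda$ for each fixed rational value $\lambda\in(0,1]$ of the largest ratio of length to capacity. For every rational $\beta\in[2,3]$, we give a deterministic polynomial-time algorithm that exceeds the capacities by a factor of at most $\beta$ and earns at least $1-(3-\beta)^2r/4$ times the optimum, where $r$ is the largest ratio of bid to budget. For every fixed factor below $2+\lambda$, avoiding a loss proportional to $r$ is NP-hard whenever $1/r$ is a fixed integer.

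**Keywords:** Combinatorial optimization, budget allocation problem, bicriteria approximation, knapsack-cover inequality, hardness of approximation

## 1. Introduction

In the *maximum budget allocation (MBA) problem*, a seller distributes items among agents who have submitted bids. An agent pays for the items it receives until its budget runs out, and the seller maximizes the revenue. The *knapsack MBA problem* also gives a length to each agent and a capacity to each item. Several agents may then receive the same item, provided that their lengths fit into its capacity. Sumita et al. [22] proposed this model for video advertising, where an item is a viewer and its capacity is the time available for ads.

Fukunaga [11] studied the offline problem. With $r$ denoting the largest ratio of bid to budget, he obtained two guarantees:

- a pseudo-polynomial algorithm that respects the capacities and earns $1/3\cdot(1-r/4)$ times the optimum;
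- a polynomial *bicriteria $(1-r,2)$-approximation* algorithm, which earns $1-r$ times the optimum and fills each item to at most twice its capacity.

The second algorithm uses extra capacity and still loses revenue. This raises a question: **how much extra capacity is needed to lose nothing?** The benchmark remains the optimum under the original capacities.

It is not evident that any constant factor suffices. The revenue is a monotone submodular function, and for general functions of this kind no constant suffices unless P = NP, by the hardness of set cover [8]. Nor can the answer come from a comparison with the linear programming (LP) relaxation behind the $(1-r,2)$ bound. Take $n$ agents with unit budgets and lengths, and items with unit capacities. Each agent bids $1-1/n$ on a private item and $1$ on one common item. That LP has value $n$, but an allocation earns $n$ only if all $n$ agents receive the common item.

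We answer the question exactly. Let $\lambda\le 1$ be the largest ratio of length to capacity among the usable agent–item pairs. Our results are as follows.

- **Algorithm (Theorem 3.1).** For every rational $s\in[1,2]$, there is a deterministic polynomial-time $\bigl(1-(2-s)^2r/4,\ s+\lambda\bigr)$-approximation algorithm. In particular, there are a $(1,3)$-approximation and a $(1-r/4,2)$-approximation.
- **Hardness (Theorem 4.2).** For every fixed rational $\lambda\in(0,1]$ and every $\varepsilon\in(0,1)$, there is $\delta>0$ such that no polynomial-time $(1-\delta r,\ 2+\lambda-\varepsilon)$-approximation algorithm exists unless P = NP. This holds whenever $1/r$ is a fixed integer, even with equal budgets, equal capacities, two lengths and two positive bid values.

Thus, assuming P ≠ NP, the threshold is $2+\lambda$, and making the bids small does not lower it. The loss of order $r$ in [11] is unavoidable at every fixed factor below 3, and it disappears at 3. Both restrictions on the number of values are the smallest possible: a factor of 2 suffices if there is only one length, or if each agent uses only one positive bid value. As a further consequence, 3 is the best polynomial-time approximation ratio, unless P = NP, for a scheduling problem on unrelated machines in which jobs must be replicated.

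The algorithm strengthens the LP by knapsack-cover inequalities, multiplies its solution by $s$, and rounds it while controlling bids and lengths simultaneously. The term 2 in the threshold comes from the multiplication and the term $\lambda$ from the rounding. The main new step is the reduction, which shows that these two costs must be paid together.

Section 2 fixes the notation and reviews earlier work. Section 3 gives the algorithm, Section 4 proves the hardness, and Section 5 closes with an open question.

## 2. Preliminaries

### 2.1. Problem definition

We write $[k]=\{1,\dots,k\}$ and $(t)_+=\max\{t,0\}$. An instance consists of a set $N$ of $n$ agents and a set $M$ of items. Agent $i$ has a budget $B_i>0$ and a length $l_i>0$, item $j$ has a capacity $L_j>0$, and the bid of $i$ on $j$ is $b_{ij}\in[0,B_i]$. All numbers are rational and encoded in binary. The usable pairs form the set
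$$E=\{ij \mid i\in N,\ j\in M,\ b_{ij}>0,\ l_i\le L_j\},$$
which we assume to be nonempty. Let $M_i=\{j\mid ij\in E\}$.

An *allocation* is a set $F\subseteq E$, so an agent receives each item at most once. The *load* of item $j$ is $\sum_{i:ij\in F}l_i$, and $F$ is *feasible* if no load exceeds the corresponding capacity. An agent $i$ that receives the set $A\subseteq M_i$ pays
$$f_i(A)=\min\Bigl\{B_i,\sum_{j\in A}b_{ij}\Bigr\}.$$
The *revenue* is the sum of the payments, and OPT is the largest revenue of a feasible allocation. We put
$$r=\max_{i\in N,\,j\in M}\frac{b_{ij}}{B_i},\qquad \lambda=\max_{ij\in E}\frac{l_i}{L_j}.$$
As in [11], an *$(\alpha,\beta)$-approximation algorithm* returns an allocation with revenue at least $\alpha\,\mathrm{OPT}$ in which every item $j$ has load at most $\beta L_j$.

### 2.2. Related problems

The MBA problem is the case of unit lengths and capacities. It has a $(1-r/4)$-approximation algorithm, due to Chakrabarty and Goel [7] and to Srinivasan [21], and Kalaitzis [14] went slightly beyond $3/4$ for general bids. The problem is APX-hard [7]. Viswanathan [23] recently improved the hardness constant under the unique games conjecture by means of a long-code test. These results do not allow capacity violations. In fair division, Akrami et al. [1] study how many copies of the goods are needed to give every agent its exact maximin share. Their benchmark is a share for each agent, rather than the value of an optimal allocation.

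If every agent must exhaust its budget, the knapsack MBA problem becomes a scheduling problem in which a job must run on a set of machines of sufficient total weight. When one machine per job suffices, Lenstra, Shmoys and Tardos [16] gave a 2-approximation for the makespan and ruled out ratios below $3/2$. Fotakis, Matuschke and Papadigenopoulos [10] also assign jobs to sets of machines, but there the machines work simultaneously and shorten the job.

Our algorithm combines known tools. The inequalities in our LP are those of Nemhauser and Wolsey [17] for submodular functions, and here they take the form of the knapsack-cover inequalities of Carr et al. [6]. From [6] we also take the ideas of doubling the fractional solution and of separating only the inequalities that the rounding needs. Rounding along sorted orders goes back to Shmoys and Tardos [20], and we use the two-sided form of Budish et al. [5]. The estimate that produces the factor $1/4$ is a variant of one by Kalaitzis et al. [15].

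Our reduction uses the long code [4] with Fourier decoding [13], and it compares many labels at once as in Feige's proof system [9]. The use of nearly balanced constraints to obtain a factor close to 2 was suggested by the work of Austrin, Guruswami and Håstad [3] on $(2+\varepsilon)$-SAT.

## 3. Polynomial Bicriteria $\bigl(1-(2-s)^2r/4,\ s+\lambda\bigr)$-Approximation Algorithm

Fix a rational $s\in[1,2]$ and put $\kappa=(2-s)^2/4$. We use the following LP, in which $z_i$ stands for the payment of agent $i$.

$$
\begin{array}{lll}
\text{maximize} & \sum_{i\in N} z_i & \\
\text{subject to} & z_i\le f_i(A)+\sum_{j\in M_i\setminus A}\min\{b_{ij},\,B_i-f_i(A)\}\,x_{ij} & \forall i\in N,\ A\subseteq M_i,\\
& \sum_{i:ij\in E} l_ix_{ij}\le L_j & \forall j\in M,\\
& 0\le z_i\le B_i & \forall i\in N,\\
& 0\le x_{ij}\le 1 & \forall ij\in E.
\end{array}\tag{3.1}
$$

This is a relaxation of the problem. Indeed, if agent $i$ receives $S$, then for every $A\subseteq M_i$,
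$$f_i(S)\le f_i(S\cup A)=f_i(A)+\min\Bigl\{B_i-f_i(A),\sum_{j\in S\setminus A}b_{ij}\Bigr\}\le f_i(A)+\sum_{j\in S\setminus A}\min\{b_{ij},B_i-f_i(A)\}.$$

We need only one of the exponentially many inequalities for each agent. Let $A_i(x)=\{j\in M_i\mid sx_{ij}\ge1\}$. We call $(x,z)$ *admissible* if it satisfies the last three families of constraints in (3.1) and, for each $i$, the first constraint with $A=A_i(x)$.

**Lemma 3.1.** *An admissible point with $\sum_i z_i\ge\mathrm{OPT}$ can be found in polynomial time.*

*Proof.* Scale the bids and budgets to integers, so that OPT is an integer. For an integer $t$, let $\Pi_t$ be the feasible region of (3.1) intersected with $\sum_i z_i\ge t$. Each defining inequality has polynomial encoding length. Given a separation oracle, the ellipsoid method therefore finds a point of $\Pi_t$ or shows that $\Pi_t$ is empty in oracle-polynomial time [12].

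We run this method and test each queried or returned point for admissibility and for $\sum_i z_i\ge t$. If the point passes, we stop. If it fails, the test exhibits a violated inequality of $\Pi_t$, which is a correct oracle answer. So in polynomial time we obtain either an admissible point with $\sum_i z_i\ge t$, or the conclusion that $\Pi_t=\emptyset$ and hence $\mathrm{OPT}<t$.

The first outcome is available for $t=0$, from the zero vector, and the second holds for $t=1+\sum_iB_i$. Binary search yields an integer $t$ with the first outcome for $t$ and the second for $t+1$. Then $\mathrm{OPT}\le t$. □

Next we describe the rounding. Regard a set $E'\subseteq E$ as a bipartite graph. Order the edges at each agent by nonincreasing bid, and the edges at each item by nonincreasing length. A *prefix* is an initial segment of one of these orders. For a vector $y$ and a set $P$ of edges, let $y(P)=\sum_{e\in P}y_e$.

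**Lemma 3.2** (see Budish et al. [5])**.** *Given a rational $y\in[0,1]^{E'}$, one can compute in polynomial time the distribution of a random vector $Y\in\{0,1\}^{E'}$, with at most $|E'|+1$ outcomes, such that $\mathbb E[Y]=y$ and every outcome satisfies*
$$\lfloor y(P)\rfloor\le Y(P)\le\lceil y(P)\rceil\quad\text{for all prefixes }P.\tag{3.2}$$

*Proof.* The prefixes at the agents form a laminar family, and so do those at the items. The incidence matrix of a union of two laminar families is totally unimodular [19]. Hence (3.2) and $0\le Y\le1$ define an integral polytope that contains $y$. The algorithmic form of Carathéodory's theorem [12] writes $y$ as a convex combination of at most $|E'|+1$ of its vertices. □

**Lemma 3.3.** *Let $e_1,\dots,e_k$ be the edges of $E'$ at one vertex, in their order. Let $\rho>0$ and $\rho\ge w_1\ge\dots\ge w_k\ge0$. Put $W=\sum_{p=1}^k w_pY_{e_p}$ and $\bar W=\mathbb E[W]$. Then $|W-\bar W|\le\rho$ in every outcome, and for every real $t$,*
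$$\mathbb E\bigl[(W-\bar W-t)_+\bigr]\le\frac{(\rho-t)^2}{4\rho}.$$

*Proof.* For $0\le p\le k$, let $Z_p=\sum_{p'\le p}(Y_{e_{p'}}-y_{e_{p'}})$, so that $Z_0=0$. With $w_0=\rho$ and $w_{k+1}=0$, we have
$$W-\bar W=\sum_{p=0}^k\frac{w_p-w_{p+1}}{\rho}\cdot\rho Z_p .$$
The coefficients are nonnegative and sum to 1. By convexity, it suffices to prove both bounds with $\rho Z_p$ in place of $W-\bar W$.

By Lemma 3.2, there is $\theta\in[0,1)$ such that $Z_p$ equals $1-\theta$ with probability $\theta$ and $-\theta$ otherwise. This gives the first bound. For $t'=t/\rho$, the value $\mathbb E[(Z_p-t')_+]$ is one of $0$, $\theta(1-t'-\theta)$ and $-t'$. Each of these is at most $(1-t')^2/4$. Multiplying by $\rho$ gives the second bound. □

---

**Algorithm 1:** Bicriteria $(1-\kappa r,\ s+\lambda)$-approximation algorithm

1. Compute an admissible point $(x,z)$ by Lemma 3.1.
2. Let $F_0=\{ij\in E\mid sx_{ij}\ge1\}$ and $E'=E\setminus F_0$. Put $y_{ij}=sx_{ij}$ for $ij\in E'$.
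3. Compute the distribution of $Y$ by Lemma 3.2.
4. Among the allocations $F_Y=F_0\cup\{e\in E'\mid Y_e=1\}$, output one of largest revenue.

---

**Lemma 3.4.** *The expected payment of each agent $i$ in $F_Y$ is at least $(1-\kappa r)z_i$.*

*Proof.* Let $A=A_i(x)$ and $D=B_i-f_i(A)$. The agent always receives $A$. If $D=0$, it pays $B_i\ge z_i$, so assume $D>0$. Define
$$w_j=\min\{b_{ij},D\},\qquad \mu=\sum_{j\in M_i\setminus A}w_jx_{ij},\qquad W=\sum_{j\in M_i\setminus A}w_jY_{ij},\qquad \nu=\min\{D,\mu\}.$$
The agent pays $f_i(A)+\min\{D,W\}$, and $\bar W=s\mu$. Admissibility gives
$$z_i\le f_i(A)+\nu.\tag{3.3}$$

Lemma 3.3 applies to $W$ with $\rho=\min\{rB_i,D\}$. It yields $\mathbb E[\min\{D,W\}]\ge g(\bar W)$, where
$$
g(a)=\begin{cases}
a & \text{if } 0\le a\le D-\rho,\\
a-(a-D+\rho)^2/(4\rho) & \text{if } D-\rho\le a\le D+\rho,\\
D & \text{if } a\ge D+\rho .
\end{cases}
$$
The first and third cases follow from $|W-\bar W|\le\rho$. The second follows from $\min\{D,W\}=W-(W-D)_+$ by taking $t=D-\bar W$.

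The function $g$ is concave and nondecreasing, and $g(0)=0$. For $a\ge D$, it equals $D-(D+\rho-a)_+^2/(4\rho)$. Since $\rho\le D$, we have $D+\rho-sD\le(2-s)\rho$, and thus $g(sD)\ge D-\kappa\rho$. Therefore
$$g(s\mu)\ge g(s\nu)\ge\frac{\nu}{D}\,g(sD)\ge\nu-\kappa\,\frac{\rho\nu}{D}.$$
Finally, $\rho\le r(f_i(A)+D)$ and $\nu\le D$ imply $\rho\nu/D\le r(f_i(A)+\nu)$. Hence the expected payment is at least $(1-\kappa r)(f_i(A)+\nu)$, and (3.3) completes the proof. □

**Theorem 3.1.** *For every rational $s\in[1,2]$, Algorithm 1 is a deterministic polynomial-time $\bigl(1-(2-s)^2r/4,\ s+\lambda\bigr)$-approximation algorithm for the knapsack MBA problem. The same holds if the lengths $l_{ij}$ depend on both the agent and the item, with $E$ and $\lambda$ defined accordingly.*

*Proof.* The running time follows from Lemmas 3.1 and 3.2. By Lemmas 3.1 and 3.4, the expected revenue of $F_Y$ is at least $(1-\kappa r)\mathrm{OPT}$, so the best outcome earns at least this much.

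The expected load of item $j$ is $\sum_i l_i\min\{1,sx_{ij}\}\le sL_j$. Apply Lemma 3.3 at $j$, with the lengths as weights and $\rho=\lambda L_j$. It shows that in every outcome the load exceeds its expectation by at most $\lambda L_j$.

No step compares the lengths of one agent at different items, which proves the last statement. □

Taking $s=\beta-1$ gives a $\bigl(1-(3-\beta)^2r/4,\ \beta\bigr)$-approximation for every rational $\beta\in[2,3]$. In two special cases, a smaller factor gives the full revenue.

**Corollary 3.1.** *There is a polynomial-time $(1,2)$-approximation algorithm if all lengths are equal. There is a polynomial-time $(1,1+\lambda)$-approximation algorithm if, for each agent, all of its positive bids are equal.*

*Proof.* Suppose that all lengths equal $l$. Replace $L_j$ by $l\lfloor L_j/l\rfloor$, which does not change the feasible allocations, and run Algorithm 1 with $s=2$. The set of all edges of $E'$ at item $j$ is a prefix. By (3.2), the number of agents that receive $j$ is at most $\lceil\sum_i\min\{1,2x_{ij}\}\rceil\le2\lfloor L_j/l\rfloor$.

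Suppose next that all positive bids of agent $i$ equal $b_i$. Let $\phi_i$ be the concave function that linearly interpolates the values $\min\{B_i,kb_i\}$ at $k=0,1,\dots,|M|$. Maximize $\sum_i\phi_i(\sum_jx_{ij})$ over $x\in[0,1]^E$ subject to the capacity constraints. This is an LP of polynomial size, and its value is at least OPT. Apply Lemma 3.2 with $E'=E$ and $y=x$. The number of items that $i$ receives is the floor or the ceiling of $\sum_jx_{ij}$, and $\phi_i$ is affine between these two integers. Thus the expected revenue equals the LP value. By Lemma 3.3, every load is at most $(1+\lambda)L_j$. We output the best outcome. □

In particular, the optimal revenue of the MBA problem can be collected in polynomial time if each item may be given to two distinct agents.

## 4. Hardness of Every Factor Below $2+\lambda$

Throughout this section, fix a rational $\lambda_0\in(0,1]$, a number $\varepsilon\in(0,1)$, and an integer $K\ge\max\{36/\varepsilon,\,1/\lambda_0\}$.

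The instances below have unit capacities and contain long agents of length $\lambda_0$, each of which needs one item from a prescribed group. If the load is limited to $2+\lambda_0-\varepsilon$, some item of the group has room only $2-\varepsilon$ for the other agents. In a yes-instance, however, the long agent will find an item that nobody else uses. We employ this device twice: first to push short agents out of certain items, and then to overload the items to which they move.

### 4.1. Key property of label cover

A *label cover* instance consists of a simple bipartite graph with sides $U$ and $V$, and a map $\pi_{uv}\colon[q]\to[q]$ for each edge $uv$. A labeling of the vertices by elements of $[q]$ *satisfies* $uv$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. We use the following standard consequence of the PCP theorem and parallel repetition.

**Theorem 4.1** ([2, 18]; see [9] for the regular form)**.** *For every $\gamma>0$, there are integers $q\ge2$, $d_U$ and $d_V$ with the following property. Among label cover instances in which all degrees in $U$ equal $d_U$ and all degrees in $V$ equal $d_V$, it is NP-hard to distinguish yes-instances, where some labeling satisfies all edges, from no-instances, where every labeling satisfies at most a $\gamma$ fraction of the edges.*

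We take $\gamma=1/(8K^6)$. Replacing every vertex of $U$ by $K$ copies does not change the largest satisfiable fraction, so we assume $d_V\ge K$.

A *star* $\sigma=(v,U_\sigma)$ consists of a vertex $v\in V$ and a set $U_\sigma$ of $K$ of its neighbors. Every $u\in U$ lies in the same positive number of stars, and this number is a constant. Hence there are at least $|U|/K$ stars, and a uniformly random star contains a given $u$ with probability $K/|U|$. The set of consistent labelings of $\sigma$ is
$$\Omega_\sigma=\{\omega\in[q]^{U_\sigma}\mid \pi_{uv}(\omega_u)\text{ is the same for all }u\in U_\sigma\}.$$
Given lists $C_u\subseteq[q]$ for $u\in U$, we call $\sigma$ *separated* if the sets $\pi_{uv}(C_u)$, $u\in U_\sigma$, are pairwise disjoint.

**Lemma 4.1.** *In a no-instance, if every list has at most $2K^2$ elements, then at least half of the stars are separated.*

*Proof.* Choose $v\in V$ and two distinct neighbors $u,u'$ of $v$ uniformly at random. Let $\eta$ be the probability that $\pi_{uv}(C_u)$ and $\pi_{u'v}(C_{u'})$ intersect.

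Now label each $u\in U$ independently by a uniform element of $C_u$, or arbitrarily if $C_u=\emptyset$. Let each $v\in V$ choose a uniform neighbor $u'$ and take the image of its label under $\pi_{u'v}$. The expected fraction of satisfied edges is at least $(1-1/d_V)\,\eta/(2K^2)^2\ge\eta/(8K^4)$. Hence $\eta\le8K^4\gamma=1/K^2$. By the union bound, a random star fails to be separated with probability at most $\binom K2\eta<1/2$. □

### 4.2. Reduction to the knapsack MBA

Let $R$ be a positive integer, and put
$$Q=2^q,\qquad h=\Bigl(\frac K4+3\Bigr)Q .$$
Since $q\ge2$, the number $h$ is an integer larger than $K$, and so $1/h<\lambda_0$.

All budgets are $R$ and all capacities are 1. Each agent bids 1 on each of $R-1$ private items, on which nobody else bids. Its other positive bids depend on its kind.

- A *long* agent has length $\lambda_0$. It bids 1 on every item of a set called its *group*.
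- A *short* agent has length $1/h$. It bids 1 on one item, its *home*, and $1/d$ on each of exactly $d$ further items, its *minor items*. The constant $d$ is specified below.

Thus $r=1/R$ and $\lambda=\lambda_0$. Every agent fits into every item, so the pairs outside $E$ have bid zero and are of no use to any algorithm.

An agent is *full* if it pays $R$. A full long agent receives an item of its group. A full short agent receives its home or all of its minor items. An agent that is not full pays at most $R-1/d$.

**Blocks.** For each $u\in U$ and $\xi\in\{-1,1\}^q$, the *block* $(u,\xi)$ consists of:

- items $H(u,\xi,a)$ for $a\in[q]$;
- one long agent, whose group is the set of these $q$ items;
- for each $a\in[q]$ and $t\in\{-1,1\}$, exactly $h$ short agents of *type* $(u,\xi,a,t)$, whose home is $H(u,\xi,a)$.

Each home is thus shared by $2h$ short agents, of total length 2. We say that a label $c\in[q]$ *releases* an agent of type $(u,\xi,a,t)$ if
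$$c=a\quad\text{or}\quad \xi_c=t .$$

**Tests.** A *transversal* of a star $\sigma$ is a set $\tau$ of $KQ$ short agents, one from each block $(u,\xi)$ with $u\in U_\sigma$. For $\omega\in\Omega_\sigma$, let $\tau(\omega)$ be the set of members of $\tau$ that are *not* released by $\omega_u$, where $u$ is the vertex of the member's block. We call $\tau$ *spread* if
$$|\tau(\omega)|\ge\Bigl(\frac K2-3\Bigr)Q\qquad\text{and}\qquad|\tau(\omega)\setminus\tau(\omega')|\le h\qquad\text{for all }\omega,\omega'\in\Omega_\sigma.\tag{4.1}$$
For each star $\sigma$ and each spread transversal $\tau$ of $\sigma$, we create:

- items $T(\sigma,\tau,\omega)$ for $\omega\in\Omega_\sigma$, where $T(\sigma,\tau,\omega)$ is a minor item of exactly the agents in $\tau(\omega)$;
- one long agent, the *guard* of $(\sigma,\tau)$, whose group is the set of these items.

A star has $(2qh)^{KQ}$ transversals and at most $q^K$ consistent labelings, and each vertex lies in a constant number of stars. Hence the number of test items on which a short agent bids is bounded by a constant $d\ge1$. We give each short agent additional minor items of its own until it has exactly $d$.

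The number of agents satisfies $n\le C_0|U|$ for a constant $C_0$. The constants $d$ and $C_0$ depend only on $K$. For fixed $R$, the construction takes polynomial time.

**Lemma 4.2.** *For a yes-instance, there is a feasible allocation in which every agent is full.*

*Proof.* Fix a labeling that satisfies all edges, and let $c_u$ be the label of $u\in U$. Give every agent its private items. Give the long agent of block $(u,\xi)$ the item $H(u,\xi,c_u)$. Give a short agent of this block all of its minor items if $c_u$ releases it, and its home otherwise. For a star $\sigma$, the restriction $\omega^*=(c_u)_{u\in U_\sigma}$ belongs to $\Omega_\sigma$, and we give the guard of $(\sigma,\tau)$ the item $T(\sigma,\tau,\omega^*)$. Every agent is now full.

All short agents with home $H(u,\xi,c_u)$ are released, so this item has load $\lambda_0\le1$. For $a\ne c_u$, the item $H(u,\xi,a)$ is received by exactly the $h$ agents of type $(u,\xi,a,-\xi_{c_u})$, so its load is 1.

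The short agents that receive $T(\sigma,\tau,\omega)$ are those in $\tau(\omega)\setminus\tau(\omega^*)$. By (4.1), their total length is at most 1. If $\omega=\omega^*$, there are none, and the guard is alone. Every remaining item has a single bidder. □

**Lemma 4.3.** *For a no-instance, every allocation with all loads at most $2+\lambda_0-\varepsilon$ has at least $|U|/(4K)$ agents that are not full.*

*Proof.* Suppose that fewer agents are not full. Call $u\in U$ *good* if all agents in its blocks are full.

Let $u$ be good and let $\xi\in\{-1,1\}^q$. The long agent of block $(u,\xi)$ receives some item $H(u,\xi,a)$. If all $2h$ short agents with this home also received it, its load would be $2+\lambda_0$. Hence the block contains a short agent $i(u,\xi)$ that does not receive its home. Being full, it receives all of its minor items. Write its type as $(u,\xi,a_u(\xi),t_u(\xi))$. With $\xi$ uniformly distributed, define
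$$\hat t_u(c)=\mathbb E_\xi[t_u(\xi)\,\xi_c],\qquad p_u(c)=\Pr_\xi[a_u(\xi)=c],$$
$$C_u=\{c\in[q]\mid |\hat t_u(c)|>1/K\ \text{ or }\ p_u(c)>1/K\}.$$
The functions $\xi\mapsto\xi_c$ are orthonormal, so $\sum_c\hat t_u(c)^2\le1$. Also $\sum_cp_u(c)=1$. Thus $|C_u|\le K^2+K\le2K^2$. If $u$ is not good, put $C_u=\emptyset$.

The fraction of stars $\sigma$ for which $U_\sigma$ contains a vertex that is not good is less than $\frac{|U|}{4K}\cdot\frac{K}{|U|}=\frac14$. Since there are at least $|U|/K$ stars, the fraction of stars having a guard that is not full is also less than $1/4$. By Lemma 4.1, there is therefore a separated star $\sigma$ such that all vertices of $U_\sigma$ are good and all guards of $\sigma$ are full. We claim that its transversal
$$\tau=\{i(u,\xi)\mid u\in U_\sigma,\ \xi\in\{-1,1\}^q\}$$
is spread.

Let $\omega\in\Omega_\sigma$. Because $\sigma$ is separated, at most one $u\in U_\sigma$ has $\omega_u\in C_u$. That vertex contributes at most 1 to each of the following sums, and every other vertex contributes at most $1/K$:
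$$\sum_{u\in U_\sigma}|\hat t_u(\omega_u)|\le2,\qquad\sum_{u\in U_\sigma}p_u(\omega_u)\le2.\tag{4.2}$$

For $u\in U_\sigma$ and a label $c$, we have
$$\Pr_\xi[c\text{ does not release }i(u,\xi)]\ \ge\ \Pr_\xi[t_u(\xi)\xi_c=-1]-p_u(c)\ =\ \frac{1-\hat t_u(c)}2-p_u(c).$$
Take $c=\omega_u$ and sum over $u$. By (4.2), this gives $|\tau(\omega)|/Q\ge K/2-1-2$, which is the first condition in (4.1).

For labels $c\ne c'$, the identities $t_u(\xi)^2=1$ and $\mathbb E_\xi[\xi_c\xi_{c'}]=0$ give
$$\Pr_\xi[t_u(\xi)\xi_c=-1,\ t_u(\xi)\xi_{c'}=1]=\mathbb E_\xi\Bigl[\frac{1-t_u(\xi)\xi_c}{2}\cdot\frac{1+t_u(\xi)\xi_{c'}}{2}\Bigr]=\frac{1-\hat t_u(c)+\hat t_u(c')}{4}.$$
Consequently,
$$\Pr_\xi[c'\text{ releases }i(u,\xi)\text{ and }c\text{ does not}]\le\frac{1+|\hat t_u(c)|+|\hat t_u(c')|}{4}+p_u(c').$$
This bound also holds for $c=c'$, where the left side is zero. For $\omega,\omega'\in\Omega_\sigma$, take $c=\omega_u$ and $c'=\omega'_u$ and sum over $u$. Applying (4.2) to both $\omega$ and $\omega'$, we obtain $|\tau(\omega)\setminus\tau(\omega')|/Q\le K/4+1+2=h/Q$. This is the second condition in (4.1), and the claim is proved.

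Since $\tau$ is spread, $(\sigma,\tau)$ has a guard. This guard is full, so it receives some item $T(\sigma,\tau,\omega)$. Every agent in $\tau(\omega)$ receives that item too, as one of its minor items. The load of the item is at least
$$\lambda_0+\frac{(K/2-3)Q}{h}=\lambda_0+2-\frac{36}{K+12}>2+\lambda_0-\varepsilon,$$
which is a contradiction. □

**Theorem 4.2.** *For every rational $\lambda_0\in(0,1]$ and every $\varepsilon\in(0,1)$, there is $\delta>0$ such that the following holds for every fixed positive integer $R$. Consider knapsack MBA instances with $\lambda=\lambda_0$ and $r=1/R$, in which all budgets are $R$, all capacities are 1, and there are at most two lengths and two positive bid values. It is NP-hard to distinguish between the following cases:*

- *some feasible allocation has revenue $nR$;*
- *every allocation with all loads at most $2+\lambda_0-\varepsilon$ has revenue less than $(1-\delta r)nR$.*

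*Hence, unless P = NP, these instances have no polynomial-time $(1-\delta r,\ 2+\lambda-\varepsilon)$-approximation algorithm.*

*Proof.* By Lemma 4.2, a yes-instance of label cover yields the first case. For a no-instance, Lemma 4.3 bounds the revenue by
$$nR-\frac{|U|}{4Kd}\le nR-\frac{n}{4KC_0d}.$$
So the second case holds with $\delta=1/(8KC_0d)$, which does not depend on $R$. An algorithm with the stated guarantee returns revenue at least $(1-\delta r)nR$ exactly in the first case. □

We finish with the consequence for scheduling. In *replicated scheduling on unrelated machines*, job $i$ has a demand $B_i$. On machine $j$, it has a weight $b_{ij}\ge0$ and a positive integer processing time $l_{ij}$. Each job must be run in full on each machine of some set whose total weight is at least $B_i$. The copies need not run simultaneously, and the goal is to minimize the largest machine load. For example, if the copies fail independently, a lower bound on the probability that some copy succeeds takes this form after taking logarithms.

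**Corollary 4.1.** *Replicated scheduling on unrelated machines has a polynomial-time 3-approximation algorithm. Unless P = NP, it has no polynomial-time approximation algorithm with a constant ratio smaller than 3.*

*Proof.* We may assume that the instance is feasible and that $b_{ij}\le B_i$. Let $L^*$ be the optimal makespan. For a positive integer $L$, regard the jobs as agents and the machines as items of capacity $L$, and run Algorithm 1 with $s=2$. Accept $L$ if the revenue is $\sum_iB_i$.

By Theorem 3.1, every $L\ge L^*$ is accepted, and an accepted $L$ comes with a schedule of makespan at most $3L$. Binary search between $0$, which we regard as rejected, and $\sum_{i,j}l_{ij}$ finds an accepted $L$ such that $L-1$ is rejected. Then $L\le L^*$.

The lower bound is Theorem 4.2 with $\lambda_0=1$, after multiplying the lengths by $h$. □

## 5. Conclusion

Unless P = NP, the smallest capacity violation that allows a polynomial-time algorithm to collect the optimal revenue of the knapsack MBA problem is a factor of 3, and it is $2+\lambda$ for each fixed rational $\lambda\in(0,1]$. For each fixed factor $\beta\in[2,3)$, the unavoidable loss is of order $r$ when $1/r$ is an integer. We have not determined how its coefficient depends on $\beta$. The algorithm gives $(3-\beta)^2/4$, while the constant $\delta$ from the reduction is far smaller. It remains open whether the true coefficient vanishes polynomially or faster as $\beta$ approaches 3.
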